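# Computing Minimum Multiway Cuts in Hedgegraphs Deterministically

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hedgegraph is a hypergraph whose hyperedges are bundled into hedges, and a hedge is paid for once when any of its hyperedges is cut. We give a deterministic algorithm that lists all minimum $k$-cuts of a hedgegraph with positive capacities. It is strongly polynomial when $k$ and the number $s$ of hyperedges per hedge are fixed, with no restriction on the sizes of hyperedges. The exponent of the running time is independent of $s$, whereas the earlier algorithm for this problem is randomized and has an exponent that grows with $s$. For fixed $k$ and arbitrary $s$, our algorithm is quasi-polynomial. For fixed $k$ and $s$ and polynomially bounded integer capacities, it places the problem in NC. Hypergraphs are the case $s=1$.

## 1 Introduction

A *hedgegraph* $H=(V,E)$ of *span* at most $s$ has $n$ vertices and $m$ *hedges*, each consisting of at most $s$ subsets of $V$, called its hyperedges. A hedge *crosses* a partition of $V$ if one of its hyperedges meets two parts. Given hedge capacities and an integer $k\ge2$, the *hedge multiway cut problem* asks for a partition into $k$ non-empty parts that minimizes the capacity of the crossing hedges. Ghaffari, Karger and Panigrahi [10] introduced hedges to model links that fail together.

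For graphs and fixed $k$, the first polynomial-time algorithm is due to Goldschmidt and Hochbaum [11]. Fukunaga [8] extended Thorup's tree packing method [19] to hypergraphs. His algorithm is deterministic and strongly polynomial when both $k$ and the maximum size $\gamma$ of a hyperedge are fixed. Chandrasekaran and Chekuri [3] removed the restriction on $\gamma$ by means of minimum terminal cuts and submodularity.

Both of these tools are lost at span two. The cut function of the single hedge $\{\{a,b\},\{c,d\}\}$ violates the submodular inequality on $\{a,b\}$ and $\{a,c\}$, and separating two given terminals at minimum cost is NP-hard [20]. Chandrasekaran, Xu and Yu [5] nevertheless solved the problem for fixed $k$ and $s$ in randomized polynomial time, with an exponent of order $sk$. We know of no earlier deterministic polynomial-time algorithm for unbounded $\gamma$, even when $k=s=2$.

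This paper gives a deterministic algorithm that lists all minimum $k$-cuts in time
$$Z=\min\Bigl\{\,2^{O(sk\log^3(sk))}\,m^{O(1)}n^{O(k)},\ \ (mn)^{O(k\log(sk))}\Bigr\}.\tag{1}$$
The capacities are arbitrary positive rationals, and all hidden constants are absolute. This has three consequences.

- For fixed $k$, the strong polynomiality in [8] extends to hedgegraphs with any $\gamma$ and with span up to $O(\log n/(\log\log n)^3)$. Compared with [5], we remove both the randomness and the occurrence of $s$ in the exponent of $n$.
- For fixed $k$ and arbitrary span, the problem is solvable in deterministic quasi-polynomial time.
- For fixed $k$ and $s$ and polynomially bounded integer capacities, the problem is in NC. To our knowledge, this is new even for hypergraphs with unbounded $\gamma$.

We do not claim a faster sequential algorithm for $s=1$.

The algorithm approximates the *set* of hedges in a minimum cut. It keeps a list such that every minimum $k$-cut is close to a member in weighted Hamming distance, and it repeatedly halves this distance. A bound on the number of mutually distant near-minimum cuts keeps the list short.

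Several ingredients come from earlier work. As in [8, 19], we build a collection of hedge sets without knowing the optimum, and show by averaging that one of them meets the optimum rarely. Karger and Motwani [14] used pairwise independence and expander walks to place graph minimum cut in NC. Separate treatment of large hedges appears in [4, 5, 10]. Our counting argument adapts the non-uniform contraction rule of [5], which descends from Karger and Stein [15].

We mention some further results on related problems. For hypergraphs, Fox, Panigrahi and Zhang [7] gave a randomized $\tilde O(mn^{2k-2})$-time algorithm, and Beideman, Chandrasekaran and Wang [2] listed all minimum $k$-cuts deterministically with exponent $O(k)$. The hypergraph problem also generalizes to submodular partitioning [16, 18]. For hedgegraphs of arbitrary span, randomized quasi-polynomial algorithms appear in [5, 10], and a randomized algorithm for $k=2$ parameterized by the solution size appears in [6]. Chandrasekaran, Chekuri and Zhu [4] recently unified the algorithms for $k=2$ through polymatroids. Their bounded-span algorithm is randomized and has exponent $O(s)$.

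Section 2 fixes notation. Section 3 states two theorems and derives the algorithm from them. Sections 4 and 5 prove these theorems, and Section 6 discusses limitations.

## 2 Preliminaries

We assume $2\le k\le n$, $m\ge2$ and $s\le n$, and that the capacity $c$ is positive and rational. If only one minimum cut is wanted, hedges of capacity zero can be ignored. For a function $w$ on $E$, we write $w(F)=\sum_{e\in F}w(e)$. The *distance* between $F,F'\subseteq E$ is $c(F\triangle F')$. Logarithms written $\log$ have base 2.

A hedge *crosses* $X\subseteq V$ if one of its hyperedges meets both $X$ and $V\setminus X$. Let $\delta(X)$ be the set of such hedges, and put $\delta(R)=\bigcup_{X\in R}\delta(X)$ for a family $R$ of disjoint sets. A *$k$-cut* is a set $\delta(P)$, where $P$ partitions $V$ into $k$ non-empty parts. If $R$ consists of $k-1$ disjoint non-empty sets that do not cover $V$, then $\delta(R)$ is a $k$-cut.

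Let $\lambda$ be the minimum capacity of a $k$-cut. If $C$ and $C'$ are $k$-cuts and $c(C)\le\lambda+\sigma$, then
$$c(C\setminus C')\le c(C'\setminus C)+\sigma.\tag{2}$$

For $A\subseteq E$, let $\pi(A)$ be the partition of $V$ into the connected components formed by the hyperedges of the hedges in $A$. We call its members *blocks*. Shrinking each block to a vertex gives a hedgegraph $H/A$, which we regard as having the same hedge set $E$. Its span is at most $s$, and its $k$-cuts are exactly the $k$-cuts of $H$ disjoint from $A$.

We use the following explicit expanders.

**Theorem 1** (Gabber and Galil [9]; see [12, Section 8])**.** *For every positive integer $p$ there is an 8-regular multigraph $\Gamma_p$ on $\mathbb Z_p^2$, given by explicit affine maps, whose adjacency matrix has norm at most $5\sqrt2$ on the vectors orthogonal to the all-ones vector.*

The next lemma is a standard form of the hitting property of expander walks [1].

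**Lemma 1.** *Let $U_1,\dots,U_T\subseteq\mathbb Z_p^2$ each have density at least $\beta$. A random walk $z_1,\dots,z_T$ in $\Gamma_p$ with uniform start has $z_t\notin U_t$ for all $t$ with probability at most $(1-\beta/10)^{T-1}$.*

*Proof.* Let $M$ be the transition matrix and $J$ the projection onto constant vectors. Since $5\sqrt2/8<0.9$, we have $M=0.1J+0.9N$ with $\|N\|\le1$. Let $P_t$ project onto the coordinates outside $U_t$. Then $\|P_{t+1}MP_t\|\le0.1(1-\beta)+0.9$. The probability in question is $u^{\top}P_TMP_{T-1}\cdots MP_1u$, where $u$ is the constant unit vector. The bound follows because $P_t^2=P_t$. ∎

## 3 Outline of our result

The first ingredient improves an approximation of an unknown minimum cut. Recall the bound $Z$ from (1).

**Theorem 2.** *Given $D\subseteq E$ and $\Delta>0$, one can deterministically compute in time $Z$ a list of $k$-cuts with the following property. Every minimum $k$-cut within distance $\Delta$ of $D$ is within distance $\Delta/32$ of a member of the list. For fixed $k$ and $s$, the computation is in NC.*

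Iterating Theorem 2 alone would multiply the size of the list in every iteration. The second ingredient allows us to prune it. For $\sigma\ge0$, call a family of $k$-cuts *$\sigma$-separated* if every member has capacity at most $\lambda+\sigma$ and distinct members are at distance more than $6\sigma$.

**Theorem 3.** *Every $\sigma$-separated family has at most*
$$\min\bigl\{k^{2(s+k)}\,m\,n^{O(k)},\ (mn^k)^{O(\log(s+k))}\bigr\}$$
*members.*

The case $\sigma=0$ bounds the number of minimum $k$-cuts. We can now state the algorithm.

**Algorithm 1: Listing the Minimum $k$-Cuts**

**Input:** A hedgegraph $H$ with positive capacity $c$, and an integer $k$.

**Output:** All minimum $k$-cuts of $H$.

**Step 1:** Set $\mathcal L:=\{\emptyset\}$ and $\Delta:=c(E)$.

**Step 2:** While $\Delta>0$, do the following.

- **2-1:** Apply Theorem 2 to each $D\in\mathcal L$. Let $\mathcal K$ be the union of the resulting lists.
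- **2-2:** Let $b$ be the least capacity in $\mathcal K$. Delete the members of capacity more than $b+\Delta/32$.
- **2-3:** Replace $\mathcal L$ by a maximal subfamily of $\mathcal K$ with pairwise distances more than $3\Delta/8$.
- **2-4:** Set $\Delta:=\min\bigl\{\Delta/2,\ \sum_{e:\,c(e)\le\Delta/2}c(e)\bigr\}$.

**Step 3:** Output the members of $\mathcal L$ of least capacity.

**Theorem 4.** *For a hedgegraph of span at most $s$ with positive rational capacities, Algorithm 1 lists all minimum $k$-cuts. It is deterministic and performs at most $Z$ operations on numbers of polynomial bit length. In particular, it is strongly polynomial for fixed $k$ and $s$.*

*Proof.* We maintain the invariant that every minimum $k$-cut $Q$ is within distance $\Delta$ of a member of $\mathcal L$. It holds after Step 1.

Step 2-1 produces a cut $C$ within distance $\Delta/32$ of $Q$. Hence $\lambda\le b\le c(C)\le\lambda+\Delta/32$, and $C$ survives Step 2-2. After Step 2-3, some $C'\in\mathcal L$ is within distance $\Delta/32+3\Delta/8<\Delta/2$ of $Q$. Every hedge of $C'\triangle Q$ has capacity at most $\Delta/2$, so Step 2-4 preserves the invariant. When $\Delta=0$, the list contains every minimum $k$-cut.

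All cuts surviving Step 2-2 have capacity at most $\lambda+\Delta/16$. Thus the family chosen in Step 2-3 is $(\Delta/16)$-separated, and Theorem 3 bounds its size.

At the start of each iteration, some hedge $e$ satisfies $c(e)\le\Delta\le mc(e)$, namely the heaviest hedge in the sum used to define $\Delta$. Since $\Delta$ at least halves each time, a hedge plays this role at most $1+\log m$ times. There are therefore $O(m\log m)$ iterations, and the time bound follows from Theorems 2 and 3. The values of $\Delta$ have polynomial bit length, as do the probabilities and counts used in Section 4. ∎

**Corollary 1.** *For fixed $k$ and $s$, and positive integer capacities bounded by a polynomial in $mn$, all minimum $k$-cuts can be listed in NC.*

*Proof.* Algorithm 1 makes $O(\log(mn))$ iterations. Step 2-1 is in NC by Theorem 2. Step 2-3 finds a maximal independent set in a graph of polynomial size, which is in NC [17]. The other steps compute sums and minima. ∎

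## 4 Proof of Theorem 2

Fix $D$ and $\Delta$. For the analysis, fix also a minimum $k$-cut $Q$ with $c(D\triangle Q)\le\Delta$. None of the computations below depends on $Q$. Call a $k$-cut *near* if it is within distance $\Delta/32$ of $Q$. Put
$$\theta=\frac1{2^{14}k},\qquad\rho=\frac{\theta}{2^{10}}.$$

We work in contractions $G$ of $H$, and denote the number of vertices of $G$ by $\nu$. Contractions with $\nu<k$ are discarded. In statements involving $Q$, we assume that no hedge of $Q$ has been contracted, so $Q$ is a minimum $k$-cut of $G$. The plan is either to find a near cut or to contract $G$ to very few vertices while avoiding $Q$.

### A small sample space

Choose a prime $p$ between $64m$ and $128m$, and define
$$\mu(e)=\frac1p\left\lceil\frac{p\min\{c(e),\Delta\}}{64\Delta}\right\rceil .$$
Each ceiling can be found with at most $p$ comparisons. For every $F\subseteq E$,
$$\frac{\min\{c(F),\Delta\}}{64\Delta}\le\mu(F)\le\frac{c(F)}{64\Delta}+\frac1{64}.\tag{3}$$
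In particular, $\mu(e)\le1/32$ and $\mu(D\triangle Q)\le1/32$. Also, $\mu(F)<1/64$ implies $c(F)\le64\Delta\mu(F)$.

Number the hedges $e_1,\dots,e_m$. For $z=(x,y)\in\mathbb Z_p^2$, define the *batch*
$$B(z)=\{e_i:\ (xi+y)\bmod p<p\,\mu(e_i)\}.$$
A *random batch* is $B(z)$ for uniform $z$. It contains $e$ with probability $\mu(e)$, and these events are pairwise independent.

Call $N\subseteq E$ a *target* if $\theta\le\mu(N)\le1/16$. Every $F$ with $\mu(F)\ge\theta$ contains a target, namely a minimal subset of measure at least $\theta$.

Call a vertex set $Y$ *light* if $\mu(\delta(Y)\setminus Q)<3\theta$.

**Lemma 2.** *If $R$ consists of $k-1$ disjoint non-empty light sets that do not cover the vertices of $G$, then $\delta(R)$ is near.*

*Proof.* By (3), $c(\delta(R)\setminus Q)\le192k\theta\Delta$. By (2), the distance from $\delta(R)$ to $Q$ is at most twice this, which is less than $\Delta/32$. ∎

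### Contracting hedges outside $D$

A *state* is a triple $(A,\mathcal Y,L)$ with $A,L\subseteq E\setminus D$. Here $\mathcal Y$ is a family of disjoint non-empty vertex sets, called *anchors*. Each anchor $Y$ lies in a block of $\pi(A)$ and satisfies
$$\mu\bigl(\delta(Y)\setminus(D\cup L)\bigr)\le\theta.\tag{4}$$
A block is *active* if it contains no anchor. Let $a$ be the number of active blocks, and let $W$ be the set of hedges outside $D$ that cross more than $\rho a$ active blocks.

Suppose that $a>0$, that $\mu(W)\le9$, and that at least half of the active blocks $X$ satisfy $\mu(\delta(X)\setminus(D\cup W))\le\theta$. We may then add these blocks to $\mathcal Y$ and add $W$ to $L$. To *settle* a state means to repeat this operation, recomputing $a$ and $W$, until it no longer applies.

The operation at least halves $a$, and adding hedges to $A$ never increases $a$. Every state reached from $(\emptyset,\emptyset,\emptyset)$ by these two kinds of change therefore satisfies
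$$\mu(L)\le9(1+\log\nu).\tag{5}$$

A batch $B$ *fails* for a state if the hedges of $B\setminus D$ together cross fewer than $\rho a$ active blocks. If $B$ does not fail, then adding $B\setminus D$ to $A$ leaves at most $(1-\rho/2)a$ active blocks. Indeed, each crossed block merges with another block, and the union is active only if all its constituents are active.

**Lemma 3.** *A random batch fails for a given settled state with probability at most $1/9$.*

*Proof.* If $a=0$, no batch fails. If $\mu(W)>9$, Chebyshev's inequality shows that $B$ misses $W$ with probability at most $1/\mu(W)<1/9$. A batch meeting $W$ does not fail.

Otherwise, more than half of the active blocks $X$ have a target $N_X\subseteq\delta(X)\setminus(D\cup W)$. Summing over these blocks, put
$$S=\sum_X|B\cap N_X|,\qquad S'=\sum_X\binom{|B\cap N_X|}{2},\qquad M=\mathbb E[S]\ge\theta a/2.$$
Each hedge belongs to at most $\rho a$ of the targets. Pairwise independence gives $\operatorname{Var}S\le\rho aM$, so
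$$\Pr[S<3M/4]\le16\rho a/M\le32\rho/\theta=1/32.$$
It also gives $\mathbb E[S']\le\sum_X\mu(N_X)^2/2\le M/32$, so $\Pr[S'>M/2]\le1/16$.

The number of targets met by $B$ is at least $S-S'$. Except with probability $3/32<1/9$, this is at least $M/4\ge\rho a$. ∎

Enumerating an independent batch at each of $O(k\log\nu)$ steps would be too expensive. We use the batches $B(z+u_1),B(z+u_2),\dots$ with a common $z$ instead. The shifts $u_t$ are chosen by the method of conditional expectations. For any choice of shifts, each batch is a random batch when $z$ is uniform, and this controls how often $Q$ is met.

**Algorithm 2: Computing Anchors**

**Input:** A contraction $G$ with $\nu$ vertices.

**Output:** A list of states without active blocks.

**Step 1:** Put $T=\lceil(8/\rho)\ln\nu\rceil+6$. For each $z\in\mathbb Z_p^2$, obtain $\mathcal S(z,\emptyset)$ by settling $(\emptyset,\emptyset,\emptyset)$, and put $f(z,\emptyset)=0$.

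**Step 2:** For $t=1,\dots,T$, do the following.

- **2-1:** Try every $u_t\in\mathbb Z_p^2$. For each $z$ and $I\subseteq\{1,\dots,t-1\}$, obtain $\mathcal S(z,I\cup\{t\})$ from $\mathcal S(z,I)$ by adding $B(z+u_t)\setminus D$ to $A$ and settling. Let $f(z,I\cup\{t\})$ be $f(z,I)+1$ if this batch fails for $\mathcal S(z,I)$, and $f(z,I)$ otherwise.
- **2-2:** Keep a shift $u_t$ minimizing
$$\Phi_t=p^{-2}\sum_z\sum_{I\subseteq\{1,\dots,t\}}9^{f(z,I)}.$$

**Step 3:** Output the states $\mathcal S(z,I)$ that have no active block.

**Lemma 4.** *Algorithm 2 takes $m^{O(1)}\nu^{O(k)}$ time and outputs a state with $A\cap Q=\emptyset$.*

*Proof.* The time bound follows from $T=O(k\log\nu)$.

For fixed $z$ and $I$, a uniform shift $u_t$ makes $B(z+u_t)$ a random batch. By Lemma 3, the expected contribution of $I\cup\{t\}$ to $\Phi_t$ is at most twice that of $I$. Hence the chosen shift gives $\Phi_t\le3\Phi_{t-1}$, where $\Phi_0=1$. By Markov's inequality, at least two thirds of the values $z$ satisfy $9^{f(z,I)}\le3^{T+1}$, that is, $f(z,I)\le(T+1)/2$, for all $I$.

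For uniform $z$, the expected number of indices $t$ for which $B(z+u_t)$ meets $Q\setminus D$ is at most $T/32$. This number exceeds $T/4$ for at most one eighth of the values $z$.

Choose $z$ for which both bounds hold. Let $I$ consist of the indices whose batches miss $Q\setminus D$. Then $\mathcal S(z,I)$ has $A\cap Q=\emptyset$. At least $3T/4-(T+1)/2>(2/\rho)\ln\nu$ of its batches did not fail, and each of them multiplied $a$ by at most $1-\rho/2$. Thus $a<1$ at the end. ∎

In the state given by Lemma 4, $\pi(A)$ has at least $k$ blocks, so there are at least $k$ anchors. If $k-1$ anchors are light, Lemma 2 gives a near cut. We next treat the other case.

### Covering the anchors

Let $N$ be a target disjoint from $Q$. A batch $B$ *serves* $N$ if
$$B\cap\bigl(N\cup(D\triangle Q)\bigr)=\{e\}\quad\text{for some }e\in N.$$
The events for different $e$ are disjoint. By pairwise independence and the union bound,
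$$\Pr[B\text{ serves }N]\ge\sum_{e\in N}\mu(e)\Bigl(1-\frac1{16}-\frac1{32}\Bigr)\ge\frac\theta2.\tag{6}$$

An expander walk will serve a target for every anchor that is not light. The difficulty is that a batch may contain many hedges of $D\cap Q$, among which we must find the single hedge of $D\setminus Q$. We handle this by guessing $k-1$ anchors that are among the last to be crossed. Very few hedges of $D$ in a batch avoid all these anchors.

**Algorithm 3: Covering the Anchors**

**Input:** A state $(A,\mathcal Y,L)$ output by Algorithm 2.

**Output:** A list of subsets of $E$.

**Step 1:** Put $T=\lceil(20/\theta)\ln(3\nu)\rceil+1$. Let $\Omega$ be the set of all $p^28^{T-1}$ walks $\omega=(z_1,\dots,z_T)$ in $\Gamma_p$. Let $\mathcal R$ consist of the $(k-1)$-element families $R\subseteq\mathcal Y$ with $\mu(D\setminus\delta(R))\le1$.

**Step 2:** Write $B_t^\omega=B(z_t+u_t)$. For $t=1,\dots,T$, choose $u_t\in\mathbb Z_p^2$ minimizing
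$$\Psi_t=\sum_{\omega\in\Omega}\sum_{R\in\mathcal R}\prod_{i=1}^t\bigl(1+|B_i^\omega\cap(D\setminus\delta(R))|\bigr).$$

**Step 3:** For each $\omega\in\Omega$ and $I\subseteq\{1,\dots,T\}$, form all sets
$$A'=A\cup\bigcup_{t\in I}(B_t^\omega\cap L)\cup F,$$
where $F$ is either empty or obtained as follows. Choose $R\in\mathcal R$, take at most one hedge from $B_t^\omega\cap(D\setminus\delta(R))$ for each $t\le T$, and add one arbitrary hedge.

**Step 4:** Output those $A'$ with $|\pi(A')|\le2k+sT(1+2\mu(L))$.

**Lemma 5.** *Algorithm 3 takes $m^{O(1)}\nu^{O(k)}$ time, and every output satisfies $|\pi(A')|=O(sk\log^2\nu)$. If $A\cap Q=\emptyset$ and at most $k-2$ anchors are light, then some output is disjoint from $Q$.*

*Proof.* For a uniform shift $u_t$, each new factor in $\Psi_t$ has expectation at most 2. Hence $\Psi_T\le2^T|\Omega|\nu^{k-1}$. Step 3 forms at most $2^T(|\Omega|+m\Psi_T)$ sets, which gives the time bound. The bound on $|\pi(A')|$ follows from (5).

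Now assume the hypotheses of the last assertion. We assign a target $N_Y$ to each anchor $Y$ that is not light.

- If $\mu((\delta(Y)\cap L)\setminus Q)\ge\theta$, call $Y$ an *$L$-anchor*, and choose $N_Y\subseteq(\delta(Y)\cap L)\setminus Q$.
- Otherwise call $Y$ a *$D$-anchor*. By (4),
$$\mu\bigl(\delta(Y)\setminus(D\cup Q)\bigr)<2\theta.\tag{7}$$
Since $Y$ is not light, we can choose $N_Y\subseteq(\delta(Y)\cap D)\setminus Q$.

By (6) and Lemma 1, a random walk has no batch serving $N_Y$ with probability at most $(1-\theta/20)^{T-1}\le1/(3\nu)$. There are at most $\nu$ anchors. Moreover, $\sum_t|B_t^\omega\cap L|$ exceeds $2T\mu(L)$ with probability at most $1/2$. We can therefore fix a walk that serves every $N_Y$ and for which this sum is at most $2T\mu(L)$.

Let $I$ consist of the indices $t$ for which $B_t^\omega\cap L$ misses $Q$. A batch serving a target misses $Q\setminus D$, and $L\cap D=\emptyset$, so its index belongs to $I$. Thus every $L$-anchor is crossed by a hedge of $\bigcup_{t\in I}(B_t^\omega\cap L)$.

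Next consider the batches containing exactly one hedge of $D\setminus Q$, and list those hedges in order. Every $D$-anchor is crossed by one of them. Let $F$ be the shortest prefix that leaves at most $k-2$ of the $D$-anchors uncrossed.

If $F$ is non-empty, the prefix without its last hedge leaves a family $R$ of $k-1$ $D$-anchors uncrossed. There are at least $k$ anchors, so $\delta(R)$ is a $k$-cut. By (2), (3) and (7),
$$\begin{aligned}
c(D\setminus\delta(R))&\le c(D\setminus Q)+c(Q\setminus\delta(R))\\
&\le c(D\setminus Q)+c(\delta(R)\setminus Q)\\
&\le2c(D\setminus Q)+\sum_{Y\in R}c\bigl(\delta(Y)\setminus(D\cup Q)\bigr)\\
&\le2\Delta+128k\theta\Delta\le3\Delta.
\end{aligned}$$
By (3), $R\in\mathcal R$. Hence, whether or not $F$ is empty, Step 3 forms the set $A'$ given by this walk, $I$ and $F$. This set is disjoint from $Q$.

We added at most $T(1+2\mu(L))$ hedges, and they cross all but at most $2k-4$ anchors. Every block of $\pi(A')$ contains an anchor. If that anchor is crossed by an added hedge, the block contains a hyperedge of that hedge. Each hedge has at most $s$ hyperedges, so $A'$ passes the test in Step 4. ∎

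### Completing the proof

Lemma 5 gives no reduction when $s$ is comparable to $\nu$. The following slower reduction works for every span.

**Lemma 6.** *Suppose that $\nu\ge2k$ and that at most $k-2$ singletons of $G$ are light. Then there are $z\in\mathbb Z_p^2$ and $F\subseteq E$ with $|F|\le1$ such that $A=(B(z)\setminus D)\cup F$ is disjoint from $Q$ and $|\pi(A)|\le(1-\theta/8)\nu$.*

*Proof.* At least $\nu/2$ vertices $v$ have a target in $\delta(\{v\})\setminus Q$. By (6), some batch $B$ serves at least $\theta\nu/4>0$ of these targets. It therefore misses $Q\setminus D$ and contains at most one hedge of $D\setminus Q$. Thus $A=B\setminus Q$ has the required form. Its hedges cross at least $\theta\nu/4$ singletons, and each of these merges with another vertex. ∎

A *round* on $G$ consists of running Algorithm 2 and doing two things for each output state with at least $k$ anchors. We record the $k$-cut $\delta(R)$ for every family $R$ of $k-1$ anchors, and we form $G/A'$ for every output $A'$ of Algorithm 3. By Lemmas 2, 4 and 5, either a near cut is recorded or $Q$ survives in one of these contractions.

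Run one round on $H$, and another on each resulting contraction. This takes $m^{O(1)}n^{O(k)}$ time. Put $g=sk$. The first round leaves $O(g\log^2n)$ vertices, and the second leaves at most
$$\nu_2=O\bigl(g\log^2(g\log n)\bigr).$$
We can finish by recording all $k$-cuts of each remaining hedgegraph, of which there are at most $k^{\nu_2}$. If $\log n\ge g^4$, then $\nu_2\log k=O(\sqrt{\log n}\,(\log\log n)^2)$, so $k^{\nu_2}=n^{O(1)}$. Otherwise $\nu_2=O(g\log^2g)$ and $k^{\nu_2}=2^{O(g\log^3g)}$. This proves the first bound in (1).

When $\log n<g^4$, we may finish with Lemma 6 instead. Record the cuts defined by all families of $k-1$ singletons. Then branch over the at most $p^2(m+1)$ pairs $(z,F)$, keeping the contractions with at most $(1-\theta/8)\nu$ vertices. When fewer than $2k$ vertices remain, record all $k$-cuts. By Lemmas 2 and 6, a near cut is recorded. The branching has depth $O(k\log g)$, which proves the second bound in (1). We use the cheaper of the two endings.

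Finally, let $k$ and $s$ be fixed, and use the first ending. Algorithms 2 and 3 each choose $O(\log n)$ shifts in sequence. For each choice, the polynomially many shifts, states and walks are processed in parallel. Settling takes $O(\log n)$ operations in sequence, and the sets $F$ in Algorithm 3 can be built one batch at a time. The remaining work consists of connected components, sums and comparisons. Hence the computation is in NC, and Theorem 2 is proved. ∎

## 5 Proof of Theorem 3

We adapt the random contraction process of [5]. It is used only for counting. The main change is that the process need only come close to a given cut, which allows that cut to be slightly above the minimum.

Let $A\subseteq E$ satisfy $\nu=|\pi(A)|\ge8k$. For a hedge $e$, let $r_e$ be the number of blocks that it crosses, and put
$$\nu_e=|\pi(A\cup\{e\})|,\qquad\alpha_e=\binom{\nu-r_e}{k-1}\Big/\binom{\nu}{k-1}.$$
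Thus $\alpha_e$ is the probability that $e\notin\delta(R)$ for a uniformly random family $R$ of $k-1$ blocks. The crossed blocks merge into at most $s$ groups, each of size at least two. Hence
$$\nu_e\le\nu-r_e/2\qquad\text{and}\qquad\nu_e\le\nu-r_e+s.\tag{8}$$
Call $e$ *big* if $r_e>\nu/2$ and $\nu_e<2(s+k)$.

**Lemma 7.** *If $e$ is not big, then $\alpha_e\ge(\nu_e/\nu)^{4k}$.*

*Proof.* Put $q=1-r_e/(\nu-k)$. We have $\alpha_e\ge q^{k-1}$ whenever $q\ge0$, so it suffices to show $q\ge(\nu_e/\nu)^4$.

If $x=r_e/\nu\le1/2$, then (8) gives
$$q\ge1-8x/7\ge\exp(-2x)\ge(1-x/2)^4\ge(\nu_e/\nu)^4.$$
Otherwise $\nu_e\ge2(s+k)$, and (8) gives $\nu_e/\nu<3/4$ and
$$q\ge\frac{\nu_e-s-k}{\nu}\ge\frac{\nu_e}{2\nu}\ge(\nu_e/\nu)^4.\qquad∎$$

The process starts with $A=\emptyset$. While $|\pi(A)|\ge8k$, it adds a hedge $e\in\delta(\pi(A))$ with probability proportional to $c(e)\alpha_e$. It also stops if none of these weights is positive. It visits at most $n$ sets $A$.

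Let $C$ be a $k$-cut with $c(C)\le\lambda+\sigma$. We say that $A$ *exposes* $C$ if $A\cap C=\emptyset$ and one of the following holds:

1. $|\pi(A)|<8k$.
2. Some family $R$ of $k-1$ blocks satisfies $c(\delta(R)\setminus C)\le\sigma$.
3. Some big hedge lies outside $C$.

**Lemma 8.** *Started from a set $A$ disjoint from $C$, the process visits a set exposing $C$ with probability at least $|\pi(A)|^{-8k}$.*

*Proof.* We use induction on $\nu=|\pi(A)|$, and may assume that $A$ does not expose $C$. Since $A\cap C=\emptyset$, we have $C\subseteq\delta(\pi(A))$. Put $N=\delta(\pi(A))\setminus C$, and let $R$ be a random family of $k-1$ blocks. Since condition 2 fails,
$$d:=\sum_{e\in N}c(e)(1-\alpha_e)=\mathbb E\bigl[c(\delta(R)\setminus C)\bigr]>\sigma.$$
By (2),
$$\sum_{e\in C}c(e)\alpha_e=\mathbb E\bigl[c(C\setminus\delta(R))\bigr]\le d+\sigma\le2d.\tag{9}$$

The set $N$ is non-empty and contains no big hedge. By Lemma 7, its hedges have $\alpha_e>0$, so the process continues. Using Lemma 7, then $1/\alpha\ge2-\alpha$, and then (9), we obtain
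$$\begin{aligned}
\sum_{e\in N}c(e)\alpha_e\nu_e^{-8k}&\ge\nu^{-8k}\sum_{e\in N}\frac{c(e)}{\alpha_e}\\
&\ge\nu^{-8k}\Bigl(2d+\sum_{e\in N}c(e)\alpha_e\Bigr)\\
&\ge\nu^{-8k}\sum_{e\in N\cup C}c(e)\alpha_e.
\end{aligned}$$
By induction, the required probability is at least the left-hand side divided by the last sum. ∎

Let $h(n)\ge1$ be the least upper bound on the size of a $\sigma$-separated family, over all $\sigma\ge0$ and all hedgegraphs with at most $n$ vertices, $m$ hedges and span at most $s$. Clearly $h(n)\le k^n$. Suppose $n\ge8k$, and put $n'=\min\{\lfloor3n/4\rfloor,\,2(s+k)\}$. We bound the number of members of a $\sigma$-separated family that one set $A$ can expose.

- Condition 1 accounts for at most $k^{8k}$ members.
- Under condition 2, inequality (2) places $C$ within distance $3\sigma$ of $\delta(R)$. Each of the at most $n^{k-1}$ families $R$ therefore accounts for at most one member.
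- For a big hedge $e$, the members disjoint from $A\cup\{e\}$ are $k$-cuts of $H/(A\cup\{e\})$. This hedgegraph has at most $n'$ vertices, and all its $k$-cuts have capacity at least $\lambda$. These members are thus $\sigma$-separated there, and number at most $h(n')$.

By Lemma 8, each member is exposed with probability at least $n^{-8k}$. Taking expectations over one run gives
$$h(n)\le n^{8k+1}\bigl(k^{8k}+n^{k-1}+m\,h(n')\bigr)\le m\,n^{O(k)}h(n').$$
Substituting $h(n')\le k^{2(s+k)}$ gives the first bound of Theorem 3. For the second, apply the recurrence repeatedly. After $O(\log(s+k))$ applications, fewer than $8k$ vertices remain. ∎

## 6 Discussion

Some superpolynomial dependence on the span appears necessary. Jaffke, Lima, Masařík, Pilipczuk and Souza [13] showed that, under the Exponential Time Hypothesis, the case $k=2$ with unit capacities and arbitrary span has no $(mn)^{o(\log n/(\log\log n)^2)}$-time algorithm. For fixed $k$ and arbitrary span, the exponent of our second bound is within a factor $O((\log\log n)^2)$ of this.

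The constant in the exponent $O(k)$ is large, and we have not optimized it. Two other gaps remain. First, Theorem 3 bounds the number of minimum $k$-cuts polynomially for fixed $k$ and $s=O(\log n)$, while our running time is polynomial only for a slightly smaller range of $s$. Second, Algorithm 1 passes through the capacity scales one after another, which is why Corollary 1 needs polynomially bounded capacities. We do not know whether the problem is in NC for arbitrary capacities.

## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. In *Proceedings of STOC*, 1987.

[2] C. Beideman, K. Chandrasekaran, and W. Wang. Counting and enumerating optimum cut sets for hypergraph $k$-partitioning problems for fixed $k$. In *Proceedings of ICALP*, 2022. arXiv:2204.09178.

[3] K. Chandrasekaran and C. Chekuri. Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time. In *Proceedings of FOCS*, 2020. arXiv:2009.12442.

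[4] K. Chandrasekaran, C. Chekuri, and W. Zhu. A polymatroidal perspective on random contraction. arXiv:2609.04521, 2026.

[5] K. Chandrasekaran, C. Xu, and X. Yu. Hypergraph $k$-cut in randomized polynomial time. *Mathematical Programming*, 186, 2021.

[6] F. V. Fomin, P. A. Golovach, T. Korhonen, D. Lokshtanov, and S. Saurabh. Fixed-parameter tractability of hedge cut. In *Proceedings of SODA*, pages 1402–1411, 2025.

[7] K. Fox, D. Panigrahi, and F. Zhang. Minimum cut and minimum $k$-cut in hypergraphs via branching contractions. *ACM Transactions on Algorithms*, 19(2):13:1–13:22, 2023.

[8] T. Fukunaga. Computing minimum multiway cuts in hypergraphs from hypertree packings. Technical Report 2009-016, Kyoto University, 2009.

[9] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22:407–420, 1981.

[10] M. Ghaffari, D. R. Karger, and D. Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In *Proceedings of SODA*, pages 1101–1114, 2017.

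[11] O. Goldschmidt and D. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Mathematics of Operations Research*, 19:24–37, 1994.

[12] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

[13] L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk, and U. S. Souza. A tight quasi-polynomial bound for Global Label Min-Cut. In *Proceedings of SODA*, 2023.

[14] D. R. Karger and R. Motwani. An NC algorithm for minimum cuts. *SIAM Journal on Computing*, 26:255–272, 1997.

[15] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43:601–640, 1996.

[16] Y. Liu, K. Shi, and C. Xu. A polynomial time algorithm for finding a minimum 5-partition of a submodular function. arXiv:2611.21187, 2026.

[17] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15:1036–1053, 1986.

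[18] K. Okumoto, T. Fukunaga, and H. Nagamochi. Divide-and-conquer algorithms for partitioning hypergraphs and submodular systems. Technical Report 2009-012, Kyoto University, 2009.

[19] M. Thorup. Minimum $k$-way cuts via deterministic greedy tree packing. In *Proceedings of STOC*, pages 159–166, 2008.

[20] P. Zhang and B. Fu. The label cut problem with respect to path length and label frequency. *Theoretical Computer Science*, 648, 2016.
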